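# Keeping Interactive Differentially Private Answers Consistent at Nearly No Cost in Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A private query interface can contradict itself, and an answer that has been given cannot be repaired afterwards. We show that contradictions can be avoided altogether, at almost no cost, for every family of linear queries. Given a family of $m$ queries over $n$ cells, our mechanism answers adaptively chosen members so that all answers, past and future, are exact on a single histogram. It is $\epsilon$-differentially private and runs in polynomial time. If the queries asked span $k$ dimensions, its maximum error is within a factor $O(\log^2 n\log m)$ of the optimal error for the hardest $k$ queries in the family. That optimum is taken over mechanisms that see their queries in advance and need not be consistent. When any counting query may be asked, in a fixed but unknown sequence, we determine the optimal consistent error up to a constant: it is $\Theta(\sqrt{k}\,\min\{k,\log n\}/\epsilon)$ for $n\ge k^2$.

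## 1. Introduction

Differential privacy [6] protects individuals by perturbing query answers, and perturbed answers rarely add up. Hay, Rastogi, Miklau and Suciu [11] turned this defect into an advantage. They measure a redundant hierarchy of counts and infer the closest consistent histogram. The result is unbiased, free of contradictions, and more accurate than the measurements.

Their inference step needs all the measurements before it releases anything. An interactive interface must answer each query before it sees the next. If a new query is a linear combination of old ones, consistency has already decided its answer. Every answer is therefore a commitment about queries that have not yet been asked.

There are two obvious ways to stay consistent. One is to publish at the outset a histogram that serves every permitted query. This pays for queries that nobody asks. For halfplane counts on $n$ grid cells the error is about $n^{1/4}$ [16], although any $k$ halfplanes can be answered with error about $k^{1/4}$.

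The other is to measure each linearly independent query and deduce the rest. This can fail badly. Suppose an analyst asks for the counts $x_1,x_2,x_3$, then for $x_i+x_{i-1}+x_{i-3}$ with $i=4,\dots,k$, and finally for $x_k$. Solving the recurrence magnifies the early noise by more than $1.4^k$ for large $k$.

We prove that neither loss is necessary.

**Overview of Approach.** The mechanism maintains a public histogram and changes it only in directions that earlier queries cannot see. Apart from noise, this histogram solves a weighted least squares problem whose hard constraints are the queries asked so far. The weights anticipate the future. A cell gains weight as it spends privacy, and a query gains weight as it accumulates noise, whether or not it has been asked.

When the weights change, the solution moves. We carry out the move with fresh measurements and never reweight old noise. The error of each query is then a martingale, which an adaptive analyst cannot steer. One log-determinant potential pays for all the moves.

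**Contributions.**

1. For every query family, consistency and adaptivity together cost only a polylogarithmic factor over the batch optimum (Theorem 2). The number of queries need not be known (Corollary 1).
2. The underlying result is a deterministic online matrix factorization that controls the rows not yet requested and never alters those already requested (Theorem 1).
3. For unrestricted counting queries we give matching upper and lower bounds (Theorem 3). They show that some logarithmic loss is unavoidable.

## 2. Background

A database is a histogram $x\in\mathbb N^n$ of any total size, with $n\ge2$. A query is a vector $q\in[-1,1]^n$, and its answer is $q^\top x$. A counting query has entries in $\{0,1\}$. We assume $0<\epsilon\le1$. Running times count operations on real numbers. Appendix A lists the notation, and Appendix B contains all proofs.

### 2.1 Differential Privacy

An analyst submits queries $q_1,q_2,\dots$ and receives the answer $y_t$ before submitting $q_{t+1}$. Two histograms are neighbors if they differ by a unit vector $e_u$.

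**Definition 2.1.** A mechanism is *$\epsilon$-differentially private* if, for every analyst, replacing $x$ by a neighbor changes the probability of any set of transcripts by a factor of at most $e^\epsilon$.

Gaussian noise alone does not meet this definition. We combine it with the sparse input perturbation of Zou [20]. Let $\zeta\in\mathbb R^n$ have independent entries, each drawn from $\mathrm{Lap}(2/\epsilon)$ with probability $1/n$ and equal to zero otherwise.

**Proposition 1.** *Let matrices $R_0,\dots,R_k$ be chosen in turn, each as a function of earlier outputs. Suppose that on every run $\sum_t\|R_te_u\|_2^2\le b^2$ for all $u$. Put $\sigma=4b\sqrt{\ln 2n}/\epsilon$, and let the $\xi_t$ be independent standard Gaussian vectors. Then releasing the vectors $R_t(x+\zeta)+\sigma\xi_t$ is $\epsilon$-differentially private.*

### 2.2 Consistency and Error

**Definition 2.2.** A mechanism is *consistent* if, on every run and at every time $t$, some $\bar x\in\mathbb R^n$ satisfies $q_s^\top\bar x=y_s$ for all $s\le t$.

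This is the consistency enjoyed by the hierarchical estimator of [11]. Every linear identity among the queries holds among the answers, and $\bar x$ may have negative or fractional entries.

A *family* is a matrix $Q$ with $m\ge2$ query rows, scaled so that its largest absolute entry is 1. Fix a set of its rows. The *batch error* of that set is the least worst-case root mean squared error per query achievable by an $\epsilon$-differentially private mechanism that knows the set. Let $\mathrm{opt}_k(Q)$ be the largest batch error of a set of at most $k$ rows.

In a factorization $X=LR$, the *load* of a row of $X$ is the squared norm of that row of $L$. The load of a column is the squared norm of that column of $R$. The norm $\gamma_2(X)$ is the least possible maximum load. Let $\gamma_k$ be the largest $\gamma_2$ norm of a matrix formed from at most $k$ rows of $Q$. (With a matrix argument, $\gamma_2$ always means the norm.) We have $1\le\gamma_k\le\sqrt k$ and $\gamma_{2k}\le\sqrt2\,\gamma_k$.

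The following lower bound is a form of the one in [4, 7].

**Proposition 2.** $\mathrm{opt}_k(Q)\ge\gamma_k/(\sqrt{40}\,\epsilon)$.

## 3. Queries from a Known Family

This section constructs a mechanism $\overline{\mathbf F}$. It is given $Q$, an integer $k\le n$, and any number $\Gamma\ge\gamma_k$. It answers arbitrarily many rows of $Q$, provided that they span at most $k$ dimensions. Set

$$\theta=4\Gamma/k,\qquad \hat Q=Q/\theta,\qquad J=\lceil\log_2k\rceil,\qquad \Lambda=k(\ln 8n+3J+7).$$

We write $\hat q=q/\theta$ for the rows of $\hat Q$.

### 3.1 Constrained Inference: Computing $\overline{\mathbf F}$

A *state* $(V,w)$ consists of a subspace $V\subseteq\mathbb R^n$ of queries and a weight vector $w=(p,g)$. Each cell has a weight $p_u>0$, and each row of $Q$ has a weight $g_q\ge0$. We write $|w|$ for the sum of all weights. The initial weights $w^0$ are $p_u=1/n$ and $g_q=1/m$.

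Let the columns of $Z$ be an orthonormal basis of $V^\perp$, and define

$$P=\mathrm{diag}(p),\qquad B=\sum_q g_q\,\hat q\hat q^\top,\qquad A=P^{-1}+B,$$

$$C=Z(Z^\top AZ)^{-1}Z^\top,\qquad T=CP^{-1},\qquad K=P^{-1}-P^{-1}CP^{-1}.$$

The vector $(I-T)x$ is the solution of a constrained inference problem. Among the histograms $z$ that agree with $x$ on $V$, it minimizes $z^\top P^{-1}z+(z-x)^\top B(z-x)$. The mechanism tracks this vector as the state changes.

We measure change with the potential

$$\Psi(V,w)=\ln\det P+\ln\det(Z^\top AZ).$$

Its partial derivatives are the *leverages*

$$\alpha_q=\partial\Psi/\partial g_q=\hat q^\top C\hat q,\qquad \beta_u=\partial\Psi/\partial p_u=K_{uu}.$$

They are nonnegative because $0\preceq C\preceq A^{-1}\preceq P$.

A *weight move* increases one weight. A *query move* adds one dimension to $V$.

**Lemma 1.** *Each move replaces $T$ by $T-vh^\top$, for vectors $v,h$ with the following properties.*

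1. *A query move, or a move on $g$, replaces $(C,K)$ by $(C-vv^\top,K+hh^\top)$. A move on $p$ replaces it by $(C+vv^\top,K-hh^\top)$.*
2. *Adding $\delta$ to a weight of leverage $\lambda$ increases $\Psi$ by $\ln(1+\delta\lambda)$. A weight times its leverage is at most 1.*
3. *With $B,P$ taken before the move, $v^\top Bv+h^\top Ph$ equals 1 for a query move. For a weight move it is at most the increase in $\Psi$.*

We also need to control leverages at coarser scales, so we define

$$\Phi(V,w)=\Psi(V,w)+\sum_{j=0}^J2^j\,\Psi\bigl(\{0\},(p,4^{-j}g)\bigr).$$

The next lemma is where the bound $\Gamma\ge\gamma_k$ is used.

**Lemma 2.** *Consider a sequence of moves that starts at $(\{0\},w^0)$, contains at most $k$ query moves, and ends with $|w|\le8$. Its weight moves increase $\Psi$ by at most $k(3+\ln8n)$ in total, and increase $\Phi$ by at most $\Lambda$ in total.*

A state is *stable* if every partial derivative of $\Phi$ is at most $2\Lambda$. To *stabilize* a state, we repeatedly double any weight whose derivative is larger.

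**Lemma 3.** *The following factorizations exist and can be computed in polynomial time.*

*(a) If $(V,w)$ is stable and $|w|\le4$, then $\hat Q(I-T)$ has a factorization with all loads at most $5\Lambda$.*

*(b) Let $(V,w)$ and $(V',w')$ be stable, where $V'$ extends $V$ by one dimension, $w\le w'$, and $|w'|\le4$. Put*

$$s=2+\bigl[\Psi(V',w')-\Psi(V',w)\bigr]+\bigl[\Psi(V,w')-\Psi(V,w)\bigr].$$

*Then $\hat Q(T-T')$ has a factorization whose vector $\ell$ of row and column loads satisfies $\|\ell\|_\infty\le14\Lambda$ and $\langle w,\ell\rangle\le3.5s$.*

Part (b) is the central step. A transition may change weights by polynomial factors. Even so, one factorization has both a small maximum load and a weighted load that the potential pays for.

**The strategy.** In round 0, stabilize $(\{0\},w^0)$ to obtain $(V_0,w_0)$. Put $T_{-1}=I$ and $\omega_0=w^0$, and factor $\hat Q(T_{-1}-T_0)=L_0R_0$ by Lemma 3(a).

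Round $t\ge1$ begins when a query $q\notin V_{t-1}$ arrives.

1. Set $V_t=V_{t-1}+\mathrm{span}(q)$.
2. Raise the weights to $\max(w_{t-1},\omega_{t-1})$, coordinatewise, and stabilize to obtain $w_t$.
3. Factor $\hat Q(T_{t-1}-T_t)=L_tR_t$ by Lemma 3(b), with loads $\ell_t$.
4. Set $\omega_t=\omega_{t-1}\cdot2^{\ell_t/(14\Lambda)}$, coordinatewise.

In every round, including round 0, put $W_t=(T_{t-1}-T_t)R_t^+$, where $R_t^+$ is the pseudoinverse.

**Theorem 1.** *On every sequence of rows of $Q$ that spans at most $k$ dimensions, the strategy runs in time polynomial in $m$ and $n$, and:*

*(i) $q^\top W_t=0$ for every $t\ge1$ and $q\in V_{t-1}$;*

*(ii) $q^\top\sum_{s\le t}W_sR_s=q^\top$ for every row $q$ of $Q$ that lies in $V_t$;*

*(iii) for every row $q$, requested or not, and every cell $u$,*

$$\sum_t\|q^\top W_t\|_2^2\le a^2:=19\,\theta^2\Lambda\log_2 3m,\qquad \sum_t\|R_te_u\|_2^2\le b^2:=19\,\Lambda\log_2 3n.$$

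*In particular $ab=O\bigl(\Gamma\log^{3/2}n\,\log^{1/2}m\bigr)$.*

**The mechanism.** $\overline{\mathbf F}$ draws $\zeta$ once, takes $\sigma$ from Proposition 1, and starts from $\bar x=0$. In round $t$ it updates

$$\bar x\leftarrow\bar x+W_t\bigl(R_t(x+\zeta)+\sigma\xi_t\bigr).$$

It answers each query $q$ with $q^\top\bar x$, after completing the round that $q$ triggers, if any.

### 3.2 Utility Analysis: the Accuracy of $\overline{\mathbf F}$

**Theorem 2.** *$\overline{\mathbf F}$ is consistent and $\epsilon$-differentially private. On every fixed sequence its answers are unbiased. For every $x$ and every adaptive analyst, including one who knows $x$,*

$$\Bigl(\mathbb E\max_t\,(y_t-q_t^\top x)^2\Bigr)^{1/2}=O\Bigl(\frac{\Gamma\log^2n\,\log m}{\epsilon}\Bigr).$$

*With $\Gamma=\gamma_k$, this is $O(\log^2n\,\log m)\cdot\mathrm{opt}_k(Q)$.*

The parameters can be removed at a further logarithmic cost.

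**Corollary 1.** *There is a consistent, $\epsilon$-differentially private, polynomial-time mechanism that is given only $Q$. For every $k$, its error against analysts whose queries span at most $k$ dimensions is $O(\log^4n\,\log m)\cdot\mathrm{opt}_k(Q)$.*

**Example 1.** Let the cells be points in $\mathbb R^d$, with $d$ fixed, and let $Q$ contain all halfspace counts, so that $m=O(n^d)$. The transpose of any $k$ rows is a set system on $k$ elements whose shatter function has exponent $d$. Its hereditary discrepancy is $O(k^{1/2-1/(2d)})$ [14], and its $\gamma_2$ norm is larger by at most a factor $O(\log k)$ [15]. Hence $k$ adaptive halfspace queries can be answered consistently with error $k^{1/2-1/(2d)}\,\mathrm{polylog}(n)/\epsilon$.

**Example 2.** The benchmark must account for queries that could have been asked. Suppose the analyst requests $k$ single cells and then the sum of a random subset of them. This sequence has batch error $O(1/\epsilon)$. A consistent mechanism must add up its earlier answers, and the randomness of the subset alone forces error $\Omega(\sqrt k/\epsilon)$.

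## 4. Unrestricted Queries

If every counting query is permitted, then $\log m=n$ and Theorem 2 is uninformative. We give a second mechanism, $\overline{\mathbf U}$, that needs no family. It is private against all analysts. Its accuracy guarantee is for sequences that are fixed in advance and revealed one query at a time.

### 4.1 Constrained Inference: Computing $\overline{\mathbf U}$

The mechanism keeps the span $V$ of the past queries and cell weights $\mu$, initially $\mu_u=1/n$. When a query $q\notin V$ arrives, it considers the vectors $r=\lambda q+f$ with $\lambda>0$, $f\in V$ and $\|r\|_\infty<1$. It selects the one that maximizes the concave function

$$2\ln\lambda+\sum_u\mu_u\ln(1-r_u^2).$$

It measures $r$, adds $q$ to $V$, and replaces each $\mu_u$ by $\mu_u/(1-r_u^2)$.

The measured vectors $r_1,r_2,\dots$ form a basis of $V$. A query is answered by expanding it in this basis and combining the noisy measurements, so the answers are consistent.

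**Lemma 4.** *After at most $k$ steps, $\sum_sr_{s,u}^2\le\ln(n(k+1))$ for every cell $u$. Moreover, every $f=\sum_sc_sr_s$ satisfies $\sum_sc_s^2\le(k+1)\|f\|_\infty^2$.*

If $k\ge\ln n$, the measurements use the noise of Proposition 1 with $b^2=\ln(n(k+1))$. Otherwise each receives independent $\mathrm{Lap}(k/\epsilon)$ noise.

### 4.2 Utility Analysis: the Accuracy of $\overline{\mathbf U}$

**Theorem 3.** *(i) $\overline{\mathbf U}$ is consistent and $\epsilon$-differentially private. On every fixed sequence of $k\le n$ queries, each answer is unbiased and has standard deviation $O(\sqrt k\,\min\{k,\log n\}/\epsilon)$.*

*(ii) Let $n\ge k^2$. For every consistent $\epsilon$-differentially private mechanism, there are a histogram and a fixed sequence of at most $k$ counting queries on which some answer has root mean squared error $\Omega(\sqrt k\,\min\{k,\log n\}/\epsilon)$.*

Without consistency, Proposition 1 answers any $k$ queries online with error $O(\sqrt{k\log n}/\epsilon)$. For $\log n\le k\le\sqrt n$, consistency therefore costs a factor $\Omega(\sqrt{\log n})$. Since $\gamma_k\le\sqrt k$, part (ii) also shows that a consistent mechanism cannot always achieve error $o(\gamma_k\log n/\epsilon)$.

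## 5. Related Work

Barak et al. [3] and Hay et al. [11] enforce consistency on a single batch, and the matrix mechanism [13] extends the approach of [11] to general workloads. The geometric study of batch error began with Hardt and Talwar [10]. The characterization by factorization norms that we use is due to Edmonds, Nikolov and Ullman [7].

The median mechanism [19] and private multiplicative weights [9] keep a hypothesis about the data, but they revise it in ways that contradict earlier answers. Bun, Steinke and Ullman [5] separate the batch, online and adaptive models.

The closest work is that of Nikolov, Tang and Ullman [18]. Their online factorization competes with the $\gamma_2$ norm of the sequence actually asked. It yields accurate answers to nonadaptive queries under approximate privacy. Nikolov and Tang [17] take up adaptive analysts. To our knowledge neither work imposes consistency, and by Example 2 no consistent mechanism can meet the benchmark of [18]. Theorem 1 differs from their factorization in that the left factor is committed for the whole family and respects all linear dependencies among its rows.

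Several tools are borrowed. Proposition 1 applies Zou's smoothing principle [20], and we include a short proof for our case. Log-determinant potentials are standard in online regression [2], as are exponential weights in online load balancing [1]. Lemma 2 uses the optimality condition of Kiefer and Wolfowitz [12]. Theorem 3(ii) builds on packing arguments for counts on trees [8].

## 6. Conclusions

Consistency does not depend on seeing the queries first. For any family of linear queries, an interface can commit to every answer at once and still come within logarithmic factors of the batch optimum.

The results are theoretical, and we have not tuned the constants. The running time is polynomial in the numbers of cells and queries, which can be large for high-dimensional data. Our benchmark concerns error that is independent of the database size, and we do not enforce non-negativity. The exact logarithmic overhead in Theorem 2 remains open.

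## Appendix A. Notational Conventions

| Symbol | Meaning |
|---|---|
| $x,\ \bar x$ | True and inferred histograms |
| $Q,\ \hat Q$ | Query family, and the family divided by $\theta$ |
| $\gamma_k,\ \Gamma$ | Largest $\gamma_2$ norm of $k$ rows, and an upper bound on it |
| $V$ | Span of the answered queries |
| $w=(p,g)$ | Weights on cells and on queries |
| $\alpha_q,\ \beta_u$ | Leverages of a query and of a cell |
| $\Psi,\ \Phi$ | Single-scale and multi-scale potentials |
| $\ell,\ \omega$ | Loads, and exponential weights of accumulated loads |
| $R_t,\ W_t$ | Measurement and reconstruction matrices |

## Appendix B. Proofs

### B.1 Proof of Proposition 1

Fix the analyst's coins, a transcript, a cell $u$, and all entries of $\zeta$ except $\zeta_u$. The transcript determines every $R_t$. Let $f(y)$ be its density when the $u$th input entry equals $y$. Then $f$ is positive and bounded, and $(\ln f)''\ge-r^2$, where $r=b/\sigma=\epsilon/(4\sqrt{\ln2n})$.

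Let $F$ be the convolution of $f$ with the density $\frac\epsilon4e^{-\epsilon|t|/2}$, so that $|F'|\le\frac\epsilon2F$. Averaging over $\zeta_u$ gives $H=(1-\frac1n)f+\frac1nF$. It suffices to prove $|H'|\le\epsilon H$.

Fix $y$ and put $s=|f'(y)|/f(y)$. The inequality is immediate if $s\le\epsilon$. Otherwise let $z=(s-\epsilon/2)/r$, so that $z\ge2\sqrt{\ln2n}$. At distance $t$ from $y$ in the uphill direction, $f$ is at least $f(y)e^{st-r^2t^2/2}$. Hence

$$\frac{F(y)}{f(y)}\ge\frac\epsilon4\int_0^\infty e^{rzt-r^2t^2/2}\,dt\ge\frac{\epsilon}{4r}\,e^{z^2/2}\ge2nz.$$

The last step uses $\epsilon\ge4r$, $e^{z^2/4}\ge2n$ and $e^{z^2/4}\ge z$. Therefore $(s-\epsilon)f\le rzf\le\frac{\epsilon}{2n}F$, which gives $|H'|\le\epsilon H$. ∎

### B.2 Proof of Proposition 2

Let $X$ consist of at most $k$ rows of $Q$, and let $\mathcal M$ be a private mechanism for $X$ with finite error. Put $\Delta=\lceil1/\epsilon\rceil$, and draw $x$ uniformly from $\{0,\dots,100\Delta-1\}^n$. Let $E=\mathcal M(x)-Xx$ and $\Sigma=\mathbb E\,EE^\top$.

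Fix a vector $c$ and a cell $u$. Put $\eta=\Delta|c^\top Xe_u|/2$ and $\rho=\Pr[|c^\top E|\ge\eta]$. When $|c^\top E|<\eta$, the value $c^\top\mathcal M(x)$ is more than $\eta$ away from $c^\top X(x+\Delta e_u)$.

Running $\mathcal M$ on $x+\Delta e_u$ changes probabilities by a factor of at most $e^2$. The law of that input is within $0.01$ of the law of $x$ in total variation. So $1-\rho\le e^2(\rho+0.01)$, and $\rho\ge0.1$.

It follows that $c^\top\Sigma c\ge\eta^2/10$ for every $c$, that is,

$$\Sigma\succeq\frac{\Delta^2}{40}(Xe_u)(Xe_u)^\top\quad\text{for every }u.$$

The factorization $X=\Sigma^{1/2}\cdot(\Sigma^{1/2})^+X$ has row loads $\Sigma_{ii}$ and column loads at most $40/\Delta^2$. Rescaling its factors gives $\gamma_2(X)^2\le40\epsilon^2\max_i\Sigma_{ii}$. ∎

### B.3 Proof of Lemma 1

Let $\tilde Z=\mathrm{diag}(Z,I)$ and

$$N=\tilde Z^\top\begin{pmatrix}B&I\\I&-P\end{pmatrix}\tilde Z.$$

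Taking the Schur complement of $-P$ gives

$$\tilde ZN^{-1}\tilde Z^\top=\begin{pmatrix}C&T\\T^\top&-K\end{pmatrix},\qquad|\det N|=e^\Psi.$$

Suppose this block matrix maps $(z_1,z_2)$ to $(y_1,y_2)$. Then $y_1\in V^\perp$, $By_1+y_2-z_1\in V$, and $y_1-Py_2=z_2$. Pairing the second relation with $y_1$ and the third with $y_2$ yields

$$y_1^\top By_1+y_2^\top Py_2=y_1^\top z_1-y_2^\top z_2.\tag{1}$$

A weight move changes $N$ by a matrix of rank one. The Sherman–Morrison formula gives the stated changes of $C$, $T$ and $K$, with

$$(v,h)=\sqrt{\tfrac{\delta}{1+\delta\alpha_q}}\,\bigl(C\hat q,\ T^\top\hat q\bigr)\quad\text{when }\delta\text{ is added to }g_q,$$

$$(v,h)=\sqrt{\tfrac{\delta}{1+\delta\beta_u}}\,\bigl(Te_u,\ Ke_u\bigr)\quad\text{when }\delta\text{ is added to }p_u.$$

The determinant is multiplied by $1+\delta\lambda$, where $\lambda$ is the relevant leverage. Applying (1) to $(\hat q,0)$ or to $(0,e_u)$ gives

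$$v^\top Bv+h^\top Ph=\frac{\delta\lambda}{1+\delta\lambda}\le\ln(1+\delta\lambda).$$

Identity (1) also gives $g_q\alpha_q^2\le\alpha_q$ and $p_u\beta_u^2\le\beta_u$. So a weight times its leverage is at most 1.

For a query move that adds $q\notin V$, take $v=Cq/\sqrt{q^\top Cq}$ and $h=P^{-1}v$. The matrix $C$ equals $\sum_iv_iv_i^\top$ for any $A$-orthonormal basis $(v_i)$ of $V^\perp$. The vector $v$ lies in $V^\perp$, has $v^\top Av=1$, and is $A$-orthogonal to $V^\perp\cap q^\perp$. So $C$ becomes $C-vv^\top$, and the changes of $T$ and $K$ follow from their definitions. Finally, $v^\top Bv+h^\top Ph=v^\top Av=1$. ∎

### B.4 Proof of Lemma 2

We first bound the potential when $V=\{0\}$.

**Lemma 5.** *If $p$ and $g$ are probability vectors and $\eta\ge\gamma_k/k$, then*

$$\ln\det\Bigl(I+\eta^{-2}\sum_qg_qP^{1/2}qq^\top P^{1/2}\Bigr)\le3\gamma_k/\eta.$$

*Proof.* Fix $p$ and put $a_q=P^{1/2}q$. Let $D(\eta)$ be the maximum of the left side over probability vectors $g$. Take a maximizer, and put $\Sigma=\sum_qg_qa_qa_q^\top$.

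The partial derivatives there are $\tau_q=a_q^\top(\Sigma+\eta^2I)^{-1}a_q$. By optimality, $\tau_q\le d:=\sum_qg_q\tau_q$ for all $q$, with equality on the support of $g$.

Draw $k$ rows independently from $g$. Let $a_1,\dots,a_k$ be their vectors, and put $\hat\Sigma=\frac1k\sum_ia_ia_i^\top$. If $LR$ is an optimal factorization of the sampled rows, then

$$\operatorname{tr}\hat\Sigma^{1/2}\le\|k^{-1/2}L\|_F\,\|RP^{1/2}\|_F\le\gamma_k.$$

Since $\sqrt z\ge2\eta z/(z+\eta^2)$ for $z\ge0$, symmetry among the samples gives

$$\frac{\gamma_k}{2\eta}\ge\mathbb E\,a_1^\top(\hat\Sigma+\eta^2I)^{-1}a_1\ge\mathbb E\,a_1^\top\Bigl(\tfrac1ka_1a_1^\top+\Sigma+\eta^2I\Bigr)^{-1}a_1=\frac d{1+d/k}.$$

The middle step is Jensen's inequality over $a_2,\dots,a_k$, using that the matrix inverse is convex and decreasing. The left side is at most $k/2$. Hence $d\le k$, and then $d\le\gamma_k/\eta$.

Halving $\eta$ has the same effect as multiplying $g$ by 4. By concavity in $g$,

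$$D(\eta/2)\le D(\eta)+\max_{g'}\sum_q\tau_q(4g'_q-g_q)\le D(\eta)+3\gamma_k/\eta,$$

where $g'$ ranges over probability vectors. Apply this at $2\eta,4\eta,\dots$ and sum, using that $D$ tends to 0. ∎

We now prove Lemma 2. Let $w=(p,g)$ be the final weights. Since $|w|\le8$, we have $\|p\|_1\|g\|_1\le16$. Lemma 5 with $\eta=2^j\theta/4=2^j\Gamma/k$ gives

$$0\le\Psi\bigl(\{0\},(p,4^{-j}g)\bigr)\le3k\,2^{-j}.\tag{2}$$

Suppose the $i$th query move adds the unit vector $z_i\perp V_{i-1}$ to the subspace $V_{i-1}$, at a time when the weights are $w^{(i)}$. By the cofactor formula, for any weights $\tilde w$,

$$\Psi(V_i,\tilde w)-\Psi(V_{i-1},\tilde w)=\ln z_i^\top C(V_{i-1},\tilde w)z_i.$$

The total increase of $\Psi$ due to weight moves is therefore

$$\Psi(\{0\},w)-\Psi(\{0\},w^0)+\sum_i\ln\frac{z_i^\top C(V_{i-1},w)z_i}{z_i^\top C(V_{i-1},w^{(i)})z_i}.$$

Every $p_u$ stays in $[1/n,8]$, and $B$ only grows. So $A(w)\succeq A(w^{(i)})/(8n)$, and each ratio is at most $8n$. Together with (2) and $\Psi(\{0\},w^0)\ge0$, this gives the bound $k(3+\ln8n)$.

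The remaining terms of $\Phi$ are nonnegative and do not depend on $V$. By (2) they end with a sum of at most $3k(J+1)$. The total for $\Phi$ is thus at most $\Lambda$. ∎

### B.5 Proof of Lemma 3

Factorizations of two matrices can be concatenated to factor their sum, and the loads add. A factorization can also be restricted to a block of rows and columns, which sets all other loads to zero.

By Lemma 1, a sequence of moves gives a factorization

$$\hat Q(T_{\rm start}-T_{\rm end})=\sum(\hat Qv)h^\top.$$

By part 1 of that lemma, the load of row $q$ is the total variation of $\alpha_q$ along the sequence. Likewise, the load of column $u$ is the total variation of $\beta_u$.

**(a)** Let $\alpha^{(j)},\beta^{(j)}$ be the leverages in the state $(\{0\},(p,4^{-j}g))$. Stability says that

$$\alpha_q+\sum_{j=0}^J2^{-j}\alpha_q^{(j)}\le2\Lambda,\qquad\beta_u+\sum_{j=0}^J2^j\beta_u^{(j)}\le2\Lambda.\tag{3}$$

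Start from $(\{0\},(p,0))$, where $T=I$ and each row has leverage at most $\|p\|_1/\theta^2\le k^2/4$. In stage $j=J,J-1,\dots,0$, raise the query weights to $4^{-j}g$. In that stage, multiply each $v$ by $2^{-j/2}$ and each $h$ by $2^{j/2}$. Finish by adding a basis of $V$, with no rescaling.

Throughout, $\alpha_q$ decreases and $\beta_u$ increases. So the load of column $u$ is at most $\sum_j2^j\beta_u^{(j)}+\beta_u\le2\Lambda$. The load of row $q$ is at most

$$2^{-J}\frac{k^2}4+\sum_{j=0}^{J-1}2^{-j}\alpha_q^{(j+1)}+\alpha_q^{(0)}\le\frac k4+4\Lambda\le5\Lambda.$$

**(b)** We build three factorizations of $\hat Q(T-T')$ and use each on a different block.

*First factorization.* Make the query move, then raise $g$, then raise $p$. Each $\alpha_q$ decreases and then increases, and its values at both ends are at most $2\Lambda$ by (3). So every row load is at most $4\Lambda$. The weights never fall below $w$. By Lemma 1, the $w$-weighted sum of all loads is at most

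$$s_1=1+\Psi(V',w')-\Psi(V',w).$$

*Second factorization.* Raise $p$, then raise $g$, then make the query move. Now each $\beta_u$ decreases and then increases, so every column load is at most $4\Lambda$. The $w$-weighted sum of all loads is at most

$$s_2=1+\Psi(V,w')-\Psi(V,w).$$

*Third factorization.* Apply (a) to both states and subtract. Every load is at most $10\Lambda$.

Call a column *bad* if its load in the first factorization exceeds $4\Lambda$. Call a row *bad* if its load in the second exceeds $4\Lambda$. By Markov's inequality, the bad rows and columns have total $w$-weight at most $(s_1+s_2)/(4\Lambda)=s/(4\Lambda)$.

Use the first factorization on all rows and the good columns. Use the second on the good rows and the bad columns. Use the third on the bad rows and the bad columns. These blocks partition the matrix.

Every load is now at most $4\Lambda+10\Lambda$. The weighted sum of the loads is at most $s_1+s_2+10\Lambda\cdot s/(4\Lambda)=3.5s$. Each construction uses polynomially many moves. ∎

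### B.6 Proof of Theorem 1

We show by induction over the operations of the strategy that $|w|\le4$ and $|\omega|\le3$ at all times. Both sums start at 2.

Consider step 4 of round $t$, and let $s_i$ be the quantity of Lemma 3(b) in round $i$. The first brackets in $s_1,\dots,s_t$ are increases of $\Psi$ along one sequence of moves, in which each round makes its query move first. The second brackets are increases along another sequence, in which each round makes it last. Lemma 2 applies to both, so

$$\sum_{i\le t}s_i\le2k+2k(3+\ln8n)\le2\Lambda.$$

Loads are at most $14\Lambda$, so no entry of $\omega$ more than doubles in a round. Hence $w_{i-1}\ge\omega_{i-2}\ge\omega_{i-1}/2$ for $i\ge2$, and $w_0\ge\omega_0$. Using $2^z-1\le z$ on $[0,1]$,

$$|\omega_t|-2\le\sum_{i\le t}\frac{\langle\omega_{i-1},\ell_i\rangle}{14\Lambda}\le\frac{2\cdot3.5\sum_{i\le t}s_i}{14\Lambda}\le1.$$

Now consider $w$. Taking the maximum in round $t$ adds at most $|\omega_{t-1}|-|\omega_{t-2}|$ to $|w|$, and it adds nothing in round 1. These operations therefore add at most 1 in total.

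By part 2 of Lemma 1, and since $\ln(1+z)\ge z/2$ on $[0,1]$, doubling a weight increases $\Phi$ by at least half of that weight times the corresponding derivative of $\Phi$. During stabilization, this exceeds $\Lambda$ times the weight added. Just after a doubling we have $|w|\le8$, so Lemma 2 applies. No weight move decreases $\Phi$, so all doublings so far have added at most 1. Hence $|w|\le2+1+1$, which completes the induction.

Each weight is thus doubled $O(\log mn)$ times, and the running time is polynomial.

For (i), both $T_{t-1}$ and $T_t$ map into $V_{t-1}^\perp$, and so does $W_t$.

For (ii), we have $\hat QW_t=L_tR_tR_t^+$, and hence $\hat QW_tR_t=\hat Q(T_{t-1}-T_t)$. The sum telescopes to $\hat Q(I-T_t)$, and $q^\top T_t=0$ for $q\in V_t$.

For (iii), $R_tR_t^+$ is an orthogonal projection, so the rows of $\hat QW_t$ are no longer than those of $L_t$. Every entry of $\omega$ is at most 3. So over the rounds $t\ge1$, the loads of a row sum to at most $14\Lambda\log_23m$, and those of a column to at most $14\Lambda\log_23n$. Round 0 adds at most $5\Lambda$. Multiplying the row loads by $\theta^2$ gives (iii). Finally, $\theta\Lambda=O(\Gamma\log n)$. ∎

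### B.7 Proof of Theorem 2

By Theorem 1(i), no update changes an earlier answer, so the mechanism is consistent. The strategy depends only on the queries. Privacy therefore follows from Theorem 1(iii) and Proposition 1.

Let $E=\zeta+\sigma\sum_tW_t\xi_t$, summed over all rounds. By parts (i) and (ii) of Theorem 1, every answer satisfies

$$y_t-q_t^\top x=q_t^\top E.$$

On a fixed sequence the $W_t$ are deterministic, so the answers are unbiased.

Against an adaptive analyst, $W_t$ is determined before $\xi_t$ is drawn. For each fixed row $q$, the sum $\sum_tq^\top W_t\xi_t$ is thus a martingale with conditionally Gaussian increments. Its conditional variances sum to at most $a^2$ on every run. It therefore exceeds $z$ in absolute value with probability at most $2e^{-z^2/(2a^2)}$.

A union bound over the $m$ rows shows that the largest of these sums has second moment at most $2a^2(1+\ln2m)$. Also $\|Q\zeta\|_\infty\le\|\zeta\|_1$ and $\mathbb E\|\zeta\|_1^2\le12/\epsilon^2$. Hence

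$$\bigl(\mathbb E\|QE\|_\infty^2\bigr)^{1/2}\le\sigma a\sqrt{2(1+\ln2m)}+\frac{\sqrt{12}}\epsilon=O\Bigl(\frac{\Gamma\log^2n\,\log m}\epsilon\Bigr).\tag{4}$$

The same bound holds if the sum defining $E$ is stopped at any stopping time. The comparison with $\mathrm{opt}_k(Q)$ is Proposition 2. ∎

### B.8 Proof of Corollary 1

We may assume $k\le n$. Run independent copies of $\overline{\mathbf F}$ in succession, with guesses $(k',\Gamma')$ that start at $(1,1)$. If the dimension of the queries exceeds $k'$, abandon the copy and double $k'$. If the total weight exceeds 4, or a bound in Theorem 1(iii) is about to fail, abandon the copy before measuring and double $\Gamma'$. These tests use only the queries.

By Theorem 1 and its proof, $\Gamma'$ doubles only while $\Gamma'<\gamma_{k'}$. Thus $k'<2k$ and $\Gamma'\le3\gamma_k$. The number of copies is at most a known bound $H=O(\log n)$. Give each copy privacy parameter $\epsilon/H$.

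Each new copy is first run on the earlier queries, producing a histogram $\bar x'$. By linear programming, find a vector $d$ that minimizes $\|Qd\|_\infty$ subject to $\bar x'+d$ reproducing all earlier answers. Answer later queries from the copy's current histogram plus $d$. This is post-processing, and it preserves consistency.

Suppose the earlier errors are $q^\top E$, and let $E'$ be the new copy's error vector at the switch. Then $E-E'$ is feasible, so $\|Qd\|_\infty\le\|QE\|_\infty+\|QE'\|_\infty$. From then on, the error vector is the copy's own error vector plus $d$.

By induction, the final error is at most a sum of $2H$ terms. Each is bounded by (4) with $\epsilon/H$ in place of $\epsilon$ and $\Gamma\le3\gamma_k$. The overhead is $O(H^2)$. ∎

### B.9 Proof of Lemma 4

Since $q\notin V$, the feasible region is bounded. The objective tends to $-\infty$ at its boundary, so it has an interior maximizer $r$. Let $\mu'_u=\mu_u/(1-r_u^2)$. Differentiating along $f\in V$, and along $r$ itself, gives

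$$\sum_u\mu'_ur_uf_u=0,\qquad\sum_u\mu'_ur_u^2=1.\tag{5}$$

Because $\mu'_u-\mu_u=\mu'_ur_u^2$, each step adds exactly 1 to the total weight. Each $\mu_u$ therefore grows by a factor of at most $n(k+1)$. The first claim follows from $r_u^2\le\ln(\mu'_u/\mu_u)$.

Write $\|f\|_\mu^2=\sum_u\mu_uf_u^2$. For $f\in V$, the relations (5) give

$$\|cr+f\|_{\mu'}^2=c^2+\|f\|_{\mu'}^2\ge c^2+\|f\|_\mu^2.$$

By induction, $\sum_sc_s^2$ is at most the squared norm of $\sum_sc_sr_s$ under the final weights. These weights sum to at most $k+1$, which proves the second claim. ∎

### B.10 Proof of Theorem 3

**(i)** Privacy follows from Lemma 4 and Proposition 1 in the Gaussian case. In the Laplace case it follows by composition, since $\|r_s\|_\infty<1$.

On a fixed sequence, each answer is the true value plus a fixed linear combination of centered noise. By Lemma 4, its variance is at most $(k+1)\sigma^2+8/\epsilon^2$ in the Gaussian case, where $\sigma=O(\log n/\epsilon)$. In the Laplace case it is at most $2(k+1)k^2/\epsilon^2$.

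**(ii)** For bounded $k$ the claim follows from Proposition 2 applied to a single count. So assume $k$ is large, and put

$$d=\Bigl\lfloor\tfrac12\min\{k-1,\log_2n\}\Bigr\rfloor\ge64,\qquad M=\Bigl\lfloor\frac{k-1}{2d}\Bigr\rfloor,\qquad\Delta=\Bigl\lfloor\frac d{16\epsilon}\Bigr\rfloor.$$

Since $M2^d\le k\sqrt n\le n$, we can arrange cells as the leaves of $M$ disjoint complete binary trees of depth $d$. Draw $x$ uniformly from $\{0,\dots,100\Delta-1\}^n$.

In each tree, choose a uniformly random leaf and walk toward it from the root. At each level, request the counts of both children, left then right, before descending. Call the child that is not followed *abandoned*. The queries are independent of the answers.

Fix one tree, with chosen leaf $u$. At each level, guess that the walk follows the child whose answer minus its count under $x$ is larger. When the mechanism runs on $x$, the next turn is independent of everything seen so far. By Hoeffding's inequality, at least $3d/4$ guesses are correct with probability at most $e^{-d/8}$.

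Now run the mechanism on $x+\Delta e_u$, with the same queries and the same guessing rule. For each fixed $x$ and choice of leaves, probabilities change by a factor of at most $e^{\epsilon\Delta}\le e^{d/16}$. So with probability at least $1-e^{-d/16}\ge0.98$, more than $d/4$ guesses are wrong.

In this second experiment, a wrong guess means that the two absolute errors at that level sum to at least $\Delta$. The absolute errors in the tree then total at least $\Delta d/4$. The joint laws of the input and the leaves in the two experiments differ by at most $0.01$ in total variation. So the same total is reached with probability at least $0.97$ when the input is $x$.

On input $x$, each turn is independent of the two errors at its level. The abandoned children therefore carry half of the expected total, which is at least $\Delta d/10$. Let $E_1,\dots,E_{Md}$ be the errors at the abandoned nodes of all the trees. Then

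$$\mathbb E\sum_i|E_i|\ge M\Delta d/10.$$

The abandoned nodes are disjoint sets of cells. As the last query, request the union of a uniformly random subset of them. This makes $2Md+1\le k$ queries in all.

By consistency, the last error is the corresponding sum of the $E_i$. Given the $E_i$, its variance is $\frac14\sum_iE_i^2$. Its mean square is thus at least

$$\frac{(\mathbb E\sum_i|E_i|)^2}{4Md}\ge\frac{Md\,\Delta^2}{400}=\Omega\Bigl(\frac{k\,d^2}{\epsilon^2}\Bigr).$$

Some fixed histogram and fixed query sequence attain at least this average. ∎
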